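# No Computable Last-iterate Rate for ADMM on Multi-affine Quadratic Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method of multipliers (ADMM) is known to converge at rate $o(1/k)$ on strongly convex problems with multi-affine quadratic equality constraints, under a rank condition and for a large penalty. We prove that this guarantee cannot be made quantitative. We construct one problem with a rational, strongly convex quadratic cost, nonnegative variables and a single bilinear constraint. On it, exact cyclic ADMM with any rational penalty $\rho\ge4$ converges linearly from every feasible start to one of two points, but no algorithm can tell which. From a uniformly random start in the unit cube, the expected error decays more slowly than every computable rate, and the probability of reaching the global minimizer is not a computable number. For quadratic costs and polyhedral sets, we find the exact degree of non-convexity at which computable rates cease to exist. We also show that linear convergence is undecidable, and that the limit remains uncomputable for two unconstrained blocks with a piecewise polynomial cost and for some instances of centroidal locomotion planning.

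## 1 Introduction

Many non-convex models in robotics and learning become convex once all but one block of variables is frozen. Centroidal trajectory planning (Meduri et al., 2023) and matrix factorization are examples. The cost is convex, and the non-convexity sits in multi-affine equality constraints. ADMM suits such models because each of its subproblems is convex (Gao et al., 2020).

Non-convex ADMM comes with two kinds of guarantee. A *best-iterate* bound says that some early iterate has a small residual (Jiang et al., 2019). That iterate may be far from where the method ends. A *last-iterate* bound controls the error relative to the limit. Bounds of this kind usually follow from the Kurdyka–Łojasiewicz (KL) inequality (Attouch & Bolte, 2009; Boţ & Nguyen, 2020; Lin et al., 2026) or from a local analysis (Xie et al., 2026).

Chao et al. (2026) obtained last-iterate rates for multi-affine quadratic constraints. They show that the gap in the augmented Lagrangian is $o(1/k)$, and that it decays linearly when the non-convexity is weak. Their motivation is a planner that must deliver a given accuracy before a deadline. Their general bound, however, takes effect only after the iterates enter a neighborhood of the limit, and the entry time is not estimated.

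> *Can the number of iterations needed for a given last-iterate accuracy be bounded in advance, at least on average over the starting point?*

One would expect some bound to exist, even a very large one. With rational data, the stationary points and the global minimizers can all be computed (Tarski, 1951).

The experiments of Chao et al. also show linear convergence well outside the range of their theorems, which suggests a second question.

> *Is there a test that recognizes when ADMM converges linearly?*

We answer both questions in the negative, for exact block minimization in a fixed cyclic order and within the assumptions of their $o(1/k)$ theorem. For the first question, one fixed problem suffices. Its cost is quadratic, its variables are nonnegative, and its only equality constraint is $x_1x_2+z=1+\varepsilon$. Every run from a feasible start converges linearly. Yet the mean error over the unit cube is not $O(1/\log\log k)$, nor $O(r(k))$ for any computable rate $r$.

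**Table 1: Last-iterate results for non-convex ADMM.**

| Ref. | Constraints | Result |
|---|---|---|
| Gao et al. (2020) | multi-affine | convergence under the KL property |
| Lin et al. (2026) | linear, two nonsmooth blocks | asymptotic KL rates under subtransversality |
| Chao et al. (2026) | multi-affine quadratic | $o(1/k)$ for each run; linear under weak non-convexity |
| This work | one bilinear equation, sign constraints | no computable rate, in the worst case or on average |

The lower bounds we know for optimization methods with finitely described data are of a smaller order. Gradient descent can need exponential time to pass saddle points (Du et al., 2017). Predicting the simplex method or the $k$-means method is PSPACE-complete (Fearnley & Savani, 2015; Roughgarden & Wang, 2016). Uncomputable rates are known for fixed-point iterations of general computable maps (Neumann, 2015), where a program can be written directly into the map.

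Our proof builds on the Turing completeness of piecewise linear iterations (Koiran et al., 1994; Siegelmann & Sontag, 1995). The idea of running such a simulation at a shrinking scale appears in Blondel et al. (2001). Those systems have asymmetric weights, whereas a Hessian is symmetric. Šíma et al. (2000) make symmetric analog networks universal by adding an external oscillator, which an optimization method does not have. Our main technical step, Lemma A.3, needs no oscillator. It shows that cyclic coordinate descent on a nonnegative least squares problem can reproduce any bias-free ReLU recurrent network exactly, up to scale.

## 2 Problem Setting

**Notations:** We write $(\cdot)_+$ for the entrywise positive part, $\mathbf 1$ for the all-ones vector and $\mathbf e_q$ for a unit vector. For $y\ge0$ we put $|y|=\mathbf 1^Ty$. The norm $\|\cdot\|$ is Euclidean or spectral, and $N_X$ is the normal cone of a convex set $X$.

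**Definitions and assumptions:** We consider

$$\min_{x,z}\ f(x)+\sum_{i=1}^nI_i(x_i)+\phi(z)\quad\text{s.t.}\quad A(x)+Qz=0,\tag{1}$$

where $I_i$ is the indicator function of a set $X_i$. The operator $A$ is *multi-affine quadratic*: its rows $A_j(x)=\frac12x^TC_jx+d_j^Tx+e_j$ are affine in each block $x_i$.

**Assumption 2.1.** The function $f$ is $C^2$, semialgebraic and strongly convex with modulus $\mu_f$. Each $X_i$ is a nonempty polyhedron. Moreover, $Q=I$ and $\phi(z)=\frac12\|z\|^2$.

This is a subclass of the problems in Theorem 3.1 of Chao et al. (2026), and their penalty condition becomes $\rho\ge4$. Eliminating $z$ leaves the minimization of

$$\Phi(x)=f(x)+\tfrac12\|A(x)\|^2\quad\text{over}\quad X=X_1\times\dots\times X_n.$$

A point $\bar x$ is *stationary* if $0\in\nabla\Phi(\bar x)+N_X(\bar x)$. Its multiplier is $\bar w=A(\bar x)$.

**Definition 2.2.** The *degree of non-convexity* $\kappa$ is the supremum of $\|\sum_j\bar w_jC_j\|/\mu_f$ over all stationary points.

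Chao et al. use their smallness condition on the matrices $C_j$ to make this ratio less than one at the limit.

**Definition 2.3.** A *computable rate* is a nonincreasing sequence of positive rationals $r(k)\to0$ that is produced by an algorithm.

Throughout, we fix a universal counter machine $\mathcal U$, described in Appendix A. We write $\tau_\ell\in\mathbb N\cup\{\infty\}$ for its running time on input $\ell\ge1$. Whether $\tau_\ell<\infty$ is undecidable.

**Algorithm:** The augmented Lagrangian is

$$L(x,z,w)=f(x)+\sum_iI_i(x_i)+\phi(z)+\langle w,A(x)+z\rangle+\tfrac\rho2\|A(x)+z\|^2.$$

> **Algorithm 1 (ADMM).** Given $x^0\in X$, set $z^0=-A(x^0)$ and $w^0=-\nabla\phi(z^0)$. For $k=0,1,\dots$:
>
> 1. For $i=1,\dots,n$, set $x_i^{k+1}=\arg\min_{x_i}L(x_{1:i-1}^{k+1},x_i,x_{i+1:n}^k,z^k,w^k)$.
> 2. Set $z^{k+1}=\arg\min_zL(x^{k+1},z,w^k)$.
> 3. Set $w^{k+1}=w^k+\rho(A(x^{k+1})+z^{k+1})$.

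The initialization is the one used in the proofs of Chao et al. We write $L_k=L(x^k,z^k,w^k)$. Under Assumption 2.1 and for $\rho\ge4$, the limits $x^\infty$ and $L_\infty$ exist (Lemma A.1). Convergence is called *linear* if both $L_k-L_\infty$ and $\|x^k-x^\infty\|$ decay geometrically.

## 3 Theoretical Results

The first theorem constructs a single problem on which ADMM runs $\mathcal U$. The starting point supplies the input.

> **Theorem 3.1.** Let $\varepsilon\in(0,1)$ be rational. There are an integer $n$ and a rational symmetric matrix $P$ with $\|P-I\|\le\varepsilon/2$ such that the problem
> $$\min_{x\in\mathbb R^n_+,\ z\in\mathbb R}\ \tfrac12x^TPx+\tfrac12z^2\quad\text{s.t.}\quad x_1x_2+z=1+\varepsilon,\tag{2}$$
> with scalar blocks, has the following properties for every $\rho\ge4$.
>
> **(a)** It has exactly two stationary points: the origin, which is not a local minimizer, and the global minimizer $x^\star$. Moreover, $\kappa\le1+3\varepsilon$.
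>
> **(b)** From every $x^0\ge0$, ADMM converges linearly to one of them.
>
> **(c)** There are $c>0$ and a computable sequence of rational cubes $K_\ell\subset[0,1]^n$, of side at least $c/\ell^2$, such that the following holds for all $x^0\in K_\ell$. If $\tau_\ell=\infty$, then $x^\infty=0$. If $\tau_\ell<\infty$, then $x^\infty=x^\star$ and
> $$L_k-L_\infty\ge\varepsilon^2/2,\qquad\|x^k-x^\infty\|\ge\sqrt\varepsilon\qquad(1\le k\le\tau_\ell).$$

The cubes have positive volume, so the slow runs are also seen under random initialization. This gives our main result.

> **Theorem 3.2.** Consider problem (2) with a fixed rational $\rho\ge4$.
>
> **(a)** No algorithm decides, given a rational $x^0\in[0,1]^n$, whether $x^\infty=x^\star$. No computable function of the bit length of $x^0$ bounds the number of iterations needed to reach $L_k-L_\infty<\varepsilon^2/2$, even among the runs that converge to $x^\star$.
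>
> **(b)** If $x^0$ is uniform on $[0,1]^n$, then for every computable rate $r$,
> $$\lim_{k\to\infty}\frac{\Pr\big[L_k-L_\infty\ge\varepsilon^2/2\ \text{ and }\ \|x^k-x^\infty\|\ge\sqrt\varepsilon\,\big]}{r(k)}=\infty.$$
> In particular, $\mathbb E[L_k-L_\infty]/r(k)\to\infty$ and $\mathbb E\|x^k-x^\infty\|/r(k)\to\infty$.
>
> **(c)** For the same distribution, $\Pr[x^\infty=x^\star]$ is not a computable real number.

This does not contradict the $o(1/k)$ theorem, which holds run by run. It shows that no refinement of the analysis can supply computable constants for that theorem. Best-iterate bounds are unaffected, because the slow runs wait near the origin, where the residual is small.

Problem (2) has $\kappa$ arbitrarily close to one. The next result shows that one is the exact threshold.

> **Theorem 3.3.** Suppose that Assumption 2.1 holds, that $f$ is quadratic, that the data and $\rho\ge4$ are rational, and that $\kappa\le1$. For every nonempty rational polytope $D\subset X$, one can compute from the data a rate $r$ such that $L_k-L_\infty\le r(k)$ for all $x^0\in D$ and all $k$.

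Just above this threshold, the type of convergence cannot be recognized either.

> **Theorem 3.4.** For every rational $\varepsilon\in(0,1)$ there is a problem satisfying Assumption 2.1, with a rational quadratic cost, nonnegative scalar blocks, three bilinear constraints and $\kappa\le1+3\varepsilon$, that has the following property. For every $\rho\ge4$, it is undecidable whether ADMM converges linearly from a given rational starting point.

These examples use many blocks and sign constraints. For the limit to be uncomputable, both can be dropped if the cost may be piecewise polynomial.

> **Theorem 3.5.** There is a problem satisfying Assumption 2.1, with two blocks, no indicator functions, one bilinear constraint and a rational piecewise polynomial $f$ of degree four, that has the following property. There is a computable sequence of rational starting points $x^0_\ell$ such that, for every $\rho\ge4$, the limit is $0$ if $\tau_\ell=\infty$ and has norm at least $(1+\rho)^{-1/2}$ if $\tau_\ell<\infty$.

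**Idea of the proof:** Three layers of variables form a ring, and each layer computes one network step from the previous one. Since the Hessian is symmetric, every signal also acts backwards. One extra variable per layer keeps its old value just long enough to cancel this effect and reset the layer to zero. The computation therefore travels around the ring without error while its amplitude shrinks. Meanwhile, $x_1$ and $x_2$ rest at an unstable equilibrium created by the bilinear constraint. Only the halting state disturbs them, and any disturbance sends the iterates to $x^\star$.

## 4 Application in Robotics

With one contact per time step, the locomotion problem of Chao et al. (2026, Section 4) is

$$\min_{\mathbf f,\mathbf k'}\ f(\mathbf f)+\phi(\mathbf k')\quad\text{s.t.}\quad\mathbf f_i\in\Omega_i,\quad\mathbf k'_0=\mathbf k_{\rm init},\quad\mathbf k'_{i+1}=\Delta t\,(\mathbf r_i-\mathbf c_i(\mathbf f))\times\mathbf f_i.\tag{3}$$

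The blocks are the contact forces $\mathbf f_i$, the $\mathbf r_i$ are the contact points, and $\mathbf k'$ collects the increments of angular momentum. The center of mass is

$$\mathbf c_i(\mathbf f)=\mathbf c_{\rm init}+i\Delta t\,\dot{\mathbf c}_{\rm init}+(\Delta t)^2\sum_{l=0}^{i-2}(i-1-l)(\mathbf f_l/m+\mathbf g).$$

The special form of these constraints does not restore a computable bound.

> **Corollary 4.1.** For all rational $\Delta t,m>0$ there is an instance of (3), with strongly convex quadratic costs and each $\Omega_i$ a ray or $\{0\}$, that has the following property. For every rational penalty admitted by Theorem 3.1 of Chao et al., there is $r_0>0$ such that no algorithm computes, from a rational warm start, an index $k$ with $\|\mathbf f^k-\mathbf f^\infty\|\le r_0$.

The instance is artificial, since its cost couples forces at different times. Its weight on $\mathbf k'$ grows as $\Delta t\to0$, so it is consistent with the result of Chao et al. for fixed weights and small steps. It shows that an iteration budget for (3) requires more than strong convexity of the costs.

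## 5 Conclusion

On multi-affine quadratic problems, exact cyclic ADMM can converge linearly on every run and still admit no computable last-iterate rate, even on average. For quadratic costs under Assumption 2.1, computable rates exist when $\kappa\le1$ and can fail as soon as $\kappa$ exceeds one.

Our examples use exact arithmetic and specially chosen data. We make no claim about rounded iterations, random block orders or randomly perturbed problems. It remains open whether the limit is computable for quadratic costs with only two blocks, or for quadratic costs with no inequality constraints.

# Appendix

## A Technical Definitions and Lemmas

We use the following case of Theorem 2.9 of Attouch et al. (2013). Let $\Psi$ be semialgebraic, with a closed domain on which it is continuous. Let $(p^k)$ be a bounded sequence in the domain. Suppose that, for some $a,b>0$,

$$\Psi(p^k)-\Psi(p^{k+1})\ge a\|p^{k+1}-p^k\|^2,\qquad\operatorname{dist}(0,\partial\Psi(p^{k+1}))\le b\|p^{k+1}-p^k\|.$$

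Then $(p^k)$ converges.

The first lemma is standard and is included for completeness.

**Lemma A.1.** Let Assumption 2.1 hold and $\rho\ge4$. Then $z^k=-w^k$,

$$w^{k+1}=\frac{w^k+\rho A(x^{k+1})}{1+\rho},\tag{4}$$

and the block updates that produce $x^{k+1}$ minimize

$$f(x)+\tfrac\rho2\|A(x)\|^2-(\rho-1)\langle w^k,A(x)\rangle.\tag{5}$$

The iterates converge to a stationary point $x^\infty$. We have $L_k\ge\Phi(x^k)$, and $L_k$ decreases to $\Phi(x^\infty)$. If $\nabla^2\Phi(x^\infty)\succ0$, the convergence is linear.

*Proof.* Optimality in step 2 gives $z^{k+1}+w^{k+1}=0$. This yields (4) and (5), and also $L_k=\Psi(x^k,w^k)$ with

$$\Psi(x,w)=\Phi(x)+\sum_iI_i(x_i)+\tfrac{\rho-1}2\|A(x)-w\|^2.$$

Let $\Delta x$ and $\Delta w$ be the increments from $k$ to $k+1$. Step 1 lowers $L$ by at least $\frac{\mu_f}2\|\Delta x\|^2$. Step 2 lowers it by $\frac{1+\rho}2\|\Delta w\|^2$, and step 3 raises it by $\frac1\rho\|\Delta w\|^2$. Thus

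$$L_k-L_{k+1}\ge\tfrac{\mu_f}2\|\Delta x\|^2+\|\Delta w\|^2.$$

Since $\Psi$ is coercive, the iterates are bounded.

By (4), $A(x^{k+1})-w^{k+1}=\Delta w/\rho$ and $A(x^{k+1})-w^k=(1+1/\rho)\Delta w$. Hence the gradient of (5), at any intermediate point of the sweep, differs from $\nabla\Phi(x^{k+1})$ by $O(\|\Delta x\|+\|\Delta w\|)$. The block optimality conditions therefore give

$$\nu^{k+1}\in\nabla\Phi(x^{k+1})+N_X(x^{k+1}),\qquad\|\nu^{k+1}\|=O(\|\Delta x\|+\|\Delta w\|).$$

The same bound holds for $\operatorname{dist}(0,\partial\Psi(x^{k+1},w^{k+1}))$. So the iterates converge, and the limit is stationary.

Suppose that $\Phi$ is $\sigma$-strongly convex near $x^\infty$. For large $k$,

$$\tfrac\sigma2\|x^{k+1}-x^\infty\|^2\le\Phi(x^{k+1})-\Phi(x^\infty)\le\tfrac1{2\sigma}\|\nu^{k+1}\|^2.$$

Thus $L_{k+1}-L_\infty=O(L_k-L_{k+1})$, and both errors decay geometrically. ∎

**Counter machines.** A counter machine has counters $N_1,\dots,N_M\in\mathbb N$ and instructions $1,\dots,S$, with $S\ge2$. It starts at instruction $1$, with the input in $N_1$ and the other counters at zero. Each instruction $q<S$ refers to a counter $c(q)$ and is of one of two types:

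- An *increment* adds one to the counter and jumps to $q^+$.
- A *test* jumps to $q^0$ if the counter is zero. Otherwise it subtracts one and jumps to $q^+$.

Instruction $S$ is the halting instruction, and we let it repeat forever.

Counter machines compute all partial recursive functions (Minsky, 1967). We take $\mathcal U$ to be a machine that, on input $\ell=2^i(2j+1)$, runs the $i$-th program on $j$ and leaves the result in $N_2$. Its halting problem is undecidable. If the result is $t$, then $\tau_\ell\ge t$.

We say that $(s,a)\in\mathbb R^S\times\mathbb R^M$ *encodes* the configuration $(q,N)$ if, for some $u>0$,

$$s=u\mathbf e_q,\qquad uN_c\le a_c\le u(N_c+\tfrac12)\quad\text{for all }c.$$

For each test $q$, put

$$\zeta_q=2(s_q-a_{c(q)})_+-(s_q-2a_{c(q)})_+.$$

On an encoding, $\zeta_q=u$ if the current instruction is $q$ and its counter is zero. Otherwise $\zeta_q=0$. Therefore the next configuration is encoded by

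$$\begin{aligned}s'&=s_S\mathbf e_S+\sum_{q\ \rm incr.}s_q\mathbf e_{q^+}+\sum_{q\ \rm test}\big(\zeta_q\mathbf e_{q^0}+(s_q-\zeta_q)\mathbf e_{q^+}\big),\\a'&=a+\sum_{q\ \rm incr.}s_q\mathbf e_{c(q)}-\sum_{q\ \rm test}(s_q-\zeta_q)\mathbf e_{c(q)}.\end{aligned}\tag{6}$$

Let $E(s,a)$ list $s$, $a$, and the numbers $s_q-a_{c(q)}$ and $s_q-2a_{c(q)}$ for all tests $q$. For $s,a\ge0$, equation (6) reads $(s',a')=\Lambda\,(E(s,a))_+$ with an integer matrix $\Lambda$.

Consider vectors $y=((s,a),h,\iota)\in\mathbb R^d$, where $h$ has the length of $E(s,a)$ and $\iota\in\mathbb R^2$ is an input register. Define

$$Wy=\frac1\omega\Big(\Lambda h+(\iota_1\mathbf e_1,\iota_2\mathbf e_1),\ E(s,a),\ 0\Big),\tag{7}$$

with the integer $\omega$ chosen so that $\sum_{i,j}|W_{ij}|=1$. Let $\chi(y)$ be the sum of the entry $s_S$ and its copy in $h$.

**Lemma A.2.** Let $Y_0=((s,a),0,0)$, where $(s,a)$ encodes the initial configuration of $\mathcal U$ on input $\ell$. Let $\theta>0$ and $Y_{t+1}=\theta(WY_t)_+$. Then $\chi(Y_t)=0$ for $t<2\tau_\ell$, and $\chi(Y_t)>0$ for $t\ge2\tau_\ell$.

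*Proof.* Up to positive factors, two steps map

$$((s,a),0,0)\mapsto(0,(E(s,a))_+,0)\mapsto((s',a'),0,0).$$

Positive factors preserve encodings. So $Y_{2t}$ and $Y_{2t+1}$ both carry the instruction reached after $t$ machine steps. ∎

**The ring.** Let $W$ be any matrix with $\sum|W_{ij}|\le1$, and let $0<\theta\le\frac14$. For $j\in\mathbb Z_3$, *layer* $j$ consists of $y_j\in\mathbb R^d_+$ and $g_j\in\mathbb R_+$. Put

$$\mathcal R=\sum_{j\in\mathbb Z_3}\Big(\tfrac12\|y_j\|^2+\tfrac12g_j^2+\theta\big(g_j|y_j|-g_{j+1}|y_j|-y_{j+1}^TWy_j\big)\Big).$$

Here $|y_j|=\mathbf 1^Ty_j$, so $\mathcal R$ is a quadratic form. To *update layer* $j$ is to minimize $\mathcal R$ over each entry of $y_j$, and then over $g_j$. The entries of $y_j$ do not interact with each other, so the update is

$$y_j\leftarrow\theta\big(Wy_{j-1}+W^Ty_{j+1}+(g_{j+1}-g_j)\mathbf 1\big)_+,\qquad g_j\leftarrow\theta\big(|y_{j-1}|-|y_j|\big)_+.\tag{8}$$

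We say that the ring *holds $Y$ in layer $j$* if $y_j=Y$, $g_j\ge|Y|/2$, and the other two layers are zero.

**Lemma A.3.** Suppose that the ring holds $Y$ in layer $j$. After updating layer $j+1$ and then layer $j$, it holds $Y'=\theta(WY)_+$ in layer $j+1$.

*Proof.* Layers $j+1$ and $j+2$ start at zero, so (8) gives $y_{j+1}=Y'$. Since $|Y'|\le\theta|Y|$,

$$g_{j+1}=\theta(|Y|-|Y'|)\in\big[\tfrac\theta2|Y|,\ \theta|Y|\big].$$

In particular, $g_{j+1}\ge|Y'|/2$.

Next we update layer $j$. Here $y_{j-1}=0$, so each entry inside the positive part in (8) is at most

$$|Y'|+g_{j+1}-g_j\le(2\theta-\tfrac12)|Y|\le0.$$

Thus $y_j=0$, and then $g_j=0$. ∎

The cyclic order $2,1,0,2,1,0,\dots$ splits into the pairs $(2,1),(0,2),(1,0),\dots$. Starting from a ring that holds $Y_0$ in layer $1$, Lemma A.3 applies to each pair in turn. Thus two sweeps perform exactly three steps of the network.

## B Proofs of Theorems in Section 3

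### Proof of Theorem 3.1

Take $W$ from (7), and put $n=3d+6$, $\theta=\varepsilon/(2n)$ and $\lambda=1+\varepsilon$. Order the scalar variables as

$$x=(v_1,v_2,\ y_2,g_2,\ y_1,g_1,\ y_0,g_0,\ b).$$

We call three ring coordinates *loaded*: $g_1$, and the entries $s_1$ and $a_1$ of $y_1$. Let $\Sigma(x)$ be the sum of all other ring coordinates, and let $\chi(x)=\sum_j\chi(y_j)$. Define

$$f(x)=\mathcal R+\tfrac12(v_1^2+v_2^2+b^2)-\theta v_1\chi(x)+\theta b\,(v_1+\Sigma(x)),\qquad A(x)=v_1v_2-\lambda.$$

Then $f(x)=\frac12x^TPx$, where $P$ has unit diagonal and off-diagonal entries in $[-\theta,\theta]$. Hence $\|P-I\|\le\theta n=\varepsilon/2$.

Every update of $b$ returns zero, so $b^k=0$ for $k\ge1$. By (5),

$$v_1^{k+1}=\frac{\big(\theta\chi(x^k)-\theta b^k+\gamma_kv_2^k\big)_+}{1+\rho(v_2^k)^2},\qquad v_2^{k+1}=\frac{\gamma_kv_1^{k+1}}{1+\rho(v_1^{k+1})^2},\tag{9}$$

where $\gamma_k=\rho\lambda+(\rho-1)w^k$. Since $A\ge-\lambda$ on $X$, (4) gives $w^k\ge-\lambda$. Thus $\gamma_k\ge\lambda$.

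**i) Stationary points.** Write $x=(v,\xi)$. At a stationary point, $\xi$ minimizes over the orthant a strongly convex quadratic whose linear term is proportional to $v_1$. Hence $\xi=v_1\hat\xi$ for a fixed $\hat\xi\ge0$.

The coordinatewise optimality conditions show that the $b$-entry of $\hat\xi$ is zero and that $\|\hat\xi\|_\infty\le\theta n\max(1,\|\hat\xi\|_\infty)$. So $\|\hat\xi\|_\infty\le1$, and $\eta:=\theta\chi(\hat\xi)$ lies in $[0,6\theta]\subset[0,\frac12]$.

With $z=\lambda-v_1v_2$, the remaining conditions are

$$(1-\eta)v_1=(zv_2)_+,\qquad v_2=(zv_1)_+.$$

Either $v=0$, and then $x=0$, or

$$z=\sqrt{1-\eta},\qquad v_2=zv_1,\qquad v_1^2=(\lambda-z)/z\ge\varepsilon.$$

This defines exactly one further stationary point $x^\star$.

For $v_1=v_2=t$ and $\xi=0$, we have $\Phi=\Phi(0)-\varepsilon t^2+t^4/2$. So the origin is not a local minimizer, and $x^\star$ is the global minimizer. Taking $t^2=\varepsilon$ gives

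$$\Phi(x^\star)\le\Phi(0)-\varepsilon^2/2.\tag{10}$$

Both multipliers have absolute value at most $\lambda$, and $\|C_1\|=1$. Hence $\kappa\le\lambda/(1-\varepsilon/2)\le1+3\varepsilon$. This proves (a).

**ii) The Hessian at $x^\star$.** If $P$ is replaced by $I$, the Hessian form of $\Phi$ at $x^\star$ in the direction $(p_1,p_2,\xi)$ is

$$\|\xi\|^2+p_1^2+p_2^2-2zp_1p_2+v_1^2(zp_1+p_2)^2.$$

Since $\frac12\le z^2\le1$ and $v_1^2\ge\varepsilon$, this is at least

$$\|\xi\|^2+\varepsilon(zp_1-p_2)^2+\varepsilon(zp_1+p_2)^2\ge\varepsilon(\|\xi\|^2+p_1^2+p_2^2).$$

Restoring $P$ gives $\nabla^2\Phi(x^\star)\succeq\frac\varepsilon2I$.

**iii) The two outcomes.** Suppose that $v_1^k>0$ for some $k\ge1$. By (9), both entries of $v$ stay positive from then on, and

$$\frac{v_2^{k+1}}{v_2^k}\ge\frac{\lambda^2}{(1+\rho(v_2^k)^2)(1+\rho(v_1^{k+1})^2)}.$$

As $\lambda>1$, the iterates cannot tend to zero. By Lemma A.1 and step ii), they converge linearly to $x^\star$.

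Otherwise $v^k=0$ for all $k\ge1$. Each later coordinate update then returns at most $\theta n\|x\|_\infty\le\frac12\|x\|_\infty$. So $\|x^k\|_\infty$ at least halves in every sweep. By (4), $w^k+\lambda$ also decays geometrically. This proves (b).

**iv) Loading the input.** Put

$$T=12(\ell+1),\qquad B_0=n+\omega T(\ell+2),\qquad B=2B_0+3/\theta,\qquad\delta=\frac1{\lceil\rho\rceil(B+1)}.$$

Let $\bar x_\ell$ have three nonzero entries: $b=B$, and the entries $\iota_1=\omega T$ and $\iota_2=\omega T(\ell+\frac14)$ of $y_0$. Set

$$K_\ell=\delta\big(\bar x_\ell+[0,1]^n\big).$$

This cube lies in $[0,1]^n$, and its side is at least $c/\ell^2$. For $x^0\in K_\ell$, the coordinates other than $b$ sum to at most $\delta B_0$. We follow the first sweep.

Since $\gamma_0\le\lambda+\rho\delta^2\le3$, the expression inside the positive part in (9) is at most $\delta(\theta B_0-\theta B+3)\le0$. So $v^1=0$.

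An unloaded ring coordinate is set to zero whenever $b$ is at least the sum of all other coordinates. The loaded coordinates follow (8), with layer $2$ already zero and $y_0$ still at its initial value. Thus $|y_1|\le\theta|y_0|$ and $g_1=\theta(|y_0|-|y_1|)$.

By induction along the sweep, the coordinates other than $b$ never sum to more than $2\delta B_0\le b^0$. So all unloaded coordinates become zero. Also $g_1\ge\frac\theta2|y_0|\ge\frac12|y_1|$.

By (7) and (8), the loaded entries of $y_1$ are

$$s_1=\theta\delta(T+\eta_1),\qquad a_1=\theta\delta\big(T(\ell+\tfrac14)+\eta_2\big),\qquad|\eta_1|,|\eta_2|\le2.$$

One unit of each error comes from the offset of $y_0$ within the cube, and one from the old value of $g_1$. Since $T/4=3\ell+3$, we get $\ell s_1\le a_1\le(\ell+\frac12)s_1$. So at $x^1$ the ring holds, in layer $1$, a vector $Y_0$ as in Lemma A.2.

**v) Running the machine.** While $v_1=b=0$, the ring follows Lemma A.3. The nonzero vectors $y_j$ in $x^k$ are then among the $Y_t$, and the newest has index $t=\lceil3(k-1)/2\rceil$. By (9), $v$ stays zero until $\chi(x^k)>0$, and then $v_1^{k+1}>0$. By Lemma A.2, this happens if and only if $\tau_\ell<\infty$. Step iii) now identifies the limit.

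Finally, let $1\le k\le\tau_\ell<\infty$. Then $\lceil3(k-1)/2\rceil<2\tau_\ell$, so $v^k=0$. This gives $\|x^k-x^\star\|\ge v_1^\star\ge\sqrt\varepsilon$. It also gives $L_k\ge\Phi(x^k)\ge\Phi(0)$, because $f\ge0$. Together with (10), this proves (c). ∎

### Proof of Theorem 3.2

**(a)** Apply Theorem 3.1(c) to the corner $\delta\bar x_\ell$ of $K_\ell$. Knowing the limit decides whether $\tau_\ell<\infty$. A computable iteration bound would bound every finite $\tau_\ell$, which also decides this.

**(b)** Let $\pi_k$ be the probability in the statement. By Theorem 3.1(c),

$$\pi_k\ge\operatorname{vol}(K_\ell)\ge c^n\ell^{-2n}\qquad\text{whenever }1\le k\le\tau_\ell<\infty.$$

The function $t(j)=\min\{k:r(k)\le(j+1)^{-2n-1}\}$ is computable, nondecreasing and unbounded. Let $i$ be the index of a program for it.

For large $k$, let $j=j(k)\ge1$ be the least integer with $t(j)>k$. Then $j(k)\to\infty$. Since $t(j-1)\le k$, we have $r(k)\le j^{-2n-1}$. The input $\ell=2^i(2j+1)$ satisfies $k<t(j)\le\tau_\ell<\infty$. Hence

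$$\frac{\pi_k}{r(k)}\ge c^n(3\cdot2^i)^{-2n}\,j(k)\longrightarrow\infty.$$

**(c)** For $k\ge1$, let $U_k=\{x^0\in[0,1]^n:v_1^k>0\}$. By step iii), these sets increase to the set $U$ of starting points with $x^\infty=x^\star$. Since $v_1^k$ is a computable function of $x^0$, one can enumerate rational boxes whose union is $U_k$. So $\operatorname{vol}(U_k)$ can be approximated from below.

Suppose that $\operatorname{vol}(U)$ were computable. Given $\ell$, a search would then find $k$ with

$$\operatorname{vol}(U_k)>\operatorname{vol}(U)-\operatorname{vol}(K_\ell).$$

If $k\le\tau_\ell<\infty$, step v) gives $K_\ell\subset U\setminus U_k$, which contradicts this inequality. So running $\mathcal U$ for $k$ steps would decide whether it halts on $\ell$. ∎

### Proof of Theorem 3.3

Let $\bar x$ be stationary, with multiplier $\bar w$. For all $x$,

$$\Phi(x)\ge f(x)+\langle\bar w,A(x)\rangle-\tfrac12\|\bar w\|^2,$$

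and the two sides have the same value and gradient at $\bar x$. Since $\kappa\le1$, the right side is convex, so $\bar x$ minimizes it over $X$. Thus every stationary point is a global minimizer, and $L_\infty=\min_X\Phi$ on every run.

Each $L_k$ is continuous in $x^0$. By Dini's theorem,

$$G_k=\max_{x^0\in D}L_k-\min_X\Phi$$

decreases to zero. The statement $G_k\le2^{-j}$ is a first-order sentence about the reals with rational coefficients, so it is decidable (Tarski, 1951). Take $r(k)=2^{-j}$, where $j$ is the largest integer not exceeding $k$ for which it holds. ∎

### Proof of Theorem 3.4

We first show that the construction tolerates certain extra rows.

**Lemma B.1.** Enlarge problem (2) in either or both of the following ways.

- Append nonnegative scalar blocks $t_i$ with cost $\frac12t_i^2$, and multi-affine quadratic rows that involve only these blocks.
- Add rows $A_j(x)=c_jv_1x_{i_j}$, where $c_j>0$ and $x_{i_j}$ is any variable other than $v_1$ and $v_2$.

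Start the original variables at $\delta\bar x_\ell$. If $\tau_\ell=\infty$, then $v^k=0$ for all $k$, and the original variables tend to zero. If $\tau_\ell<\infty$, then $\|x^\infty\|^2\ge\varepsilon/C$, where $C=\rho(1+\sum_jc_j^2)$.

*Proof.* We have $v^0=0$. While $v_1=0$, the rows $c_jv_1x_{i_j}$ and their multipliers vanish, and they do not affect the other updates. By (4), these multipliers are always nonnegative. The multiplier of a row $c_jv_1b$ stays zero, by induction, so $b^k=0$ for $k\ge1$ as before.

In the first formula of (9), the new rows add $(\rho-1)\sum_jc_jw_j^kx_{i_j}^k\ge0$ inside the positive part. They add $\rho\sum_jc_j^2(x_{i_j}^k)^2$ to the denominator. Hence steps iv) and v) are unchanged, and $v_1$ becomes positive if and only if $\tau_\ell<\infty$.

If $v_1$ stays zero, the original variables tend to zero as in step iii). Otherwise, from some index on,

$$\frac{v_2^{k+1}}{v_2^k}\ge\frac{\lambda^2}{(1+C\|x^k\|^2)(1+C\|x^{k+1}\|^2)}.$$

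If $C\|x^\infty\|^2<\varepsilon$, then $v_2^k$ would be unbounded, contrary to Lemma A.1. ∎

Now append $t_1,t_2\ge0$, starting at $t^0=(1,1)$, together with the rows $t_1t_2-1$ and $v_1t_1$. At a stationary point, with $z'=1-t_1t_2$,

$$(1+v_1^2)t_1=(z't_2)_+,\qquad t_2=(z't_1)_+.$$

If $t\ne0$, these equations force $0<z'<1$ and $z'^2=1+v_1^2$, which is impossible. So the stationary points are $(0,0)$ and $(x^\star,0)$. At both, the new multipliers are $-1$ and $0$, so again $\kappa\le1+3\varepsilon$.

At $(x^\star,0)$, the Hessian of the enlarged $\Phi$ is block diagonal. Its blocks are the matrix of step ii) and

$$\begin{pmatrix}1+(v_1^\star)^2&-1\\-1&1\end{pmatrix}\succ0.$$

If $\tau_\ell<\infty$, Lemmas B.1 and A.1 therefore give linear convergence to this point.

If $\tau_\ell=\infty$, then $v^k=0$ for all $k$, and the limit is the origin. As in (9), the successive values $\sigma_0,\sigma_1,\sigma_2,\ldots=t_2^0,t_1^1,t_2^1,\ldots$ satisfy $\sigma_{i+1}\ge\sigma_i/(1+\rho\sigma_i^2)$. Thus

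$$\sigma_{i+1}^{-2}\le\sigma_i^{-2}+2\rho+\rho^2\sigma_i^2.$$

The $\sigma_i$ are bounded, so $t_1^k$ and $t_2^k$ are $\Omega(k^{-1/2})$. It follows that

$$L_k-L_\infty\ge\tfrac12(t_1^k-t_2^k)^2+\tfrac12(t_1^kt_2^k)^2=\Omega(k^{-2}).$$

Hence the convergence is linear if and only if $\tau_\ell<\infty$. ∎

### Proof of Theorem 3.5

In this proof $y=(s,a)$ and $u=\sum_qs_q$. Define $p(y)$ by the right side of (6), with $s$ and $a$ replaced by $u^2s$ and $u^2a$, and with $\zeta_q$ replaced by $(s_q-a_{c(q)})_+^3$. The map $p$ is $C^2$ and positively homogeneous of degree three. If the configuration $(q,N)$ is followed by $(q',N')$, then

$$p\big(u(\mathbf e_q,N)\big)=u^3(\mathbf e_{q'},N')\qquad(u>0).\tag{11}$$

Take the two unconstrained blocks $(v_1,y_0,y_2)$ and $(v_2,y_1,y_3)$. Let $\tilde\chi\ge0$ be the sum of $(s_S)_+^3$ over $y_1$ and $y_3$. Set

$$G(x)=\sum_{j\in\mathbb Z_4}y_{j+1}^Tp(y_j)+v_1\tilde\chi,\qquad f(x)=\tfrac12\|x\|^2+\tfrac14\|x\|^4-\theta G(x),\qquad A(x)=v_1v_2-2.$$

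The Hessian of $G$ is continuous and positively homogeneous of degree two. So $\theta\|\nabla^2G(x)\|\le\|x\|^2$ for a small rational $\theta>0$, and then $\nabla^2f\succeq I$.

Let $x^0_\ell$ have $y_3=(\mathbf e_1,\ell\mathbf e_1)$ and all other entries zero. Put $\gamma_k=2\rho+(\rho-1)w^k$. The optimality conditions for $v_1$ and $v_2$, each at the point produced by its block update, are

$$(1+\|x\|^2+\rho v_2^2)v_1=\theta\tilde\chi+\gamma_kv_2,\qquad(1+\|x\|^2+\rho v_1^2)v_2=\gamma_kv_1.\tag{12}$$

By induction and (4), $v\ge0$ and $\gamma_k\ge2$. Moreover, $v$ is zero until $\tilde\chi>0$, and positive afterwards.

Consider an update that leaves $v=0$, and suppose that the frozen block has $y_j\ne0$ and $y_{j+2}=0$. The remaining optimality conditions are

$$(1+\|x\|^2)y_{j+1}=\theta p(y_j),\qquad(1+\|x\|^2)y_{j+3}=\theta\nabla p(y_{j+3})^Ty_j.$$

Since $\nabla p(0)=0$, they are solved by $y_{j+3}=0$ and $y_{j+1}=\sigma p(y_j)$, where $\sigma>0$ satisfies

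$$\sigma\big(1+\|y_j\|^2+\sigma^2\|p(y_j)\|^2\big)=\theta.$$

By strong convexity, this is the block minimizer. By (11), each such update performs one step of $\mathcal U$. Hence $v$ becomes positive if and only if $\tau_\ell<\infty$.

If $\tau_\ell=\infty$, then $v^\infty=0$ and $\nabla A(x^\infty)=0$. Stationarity gives $\nabla f(x^\infty)=0$, so $x^\infty=0$.

If $\tau_\ell<\infty$ and $(1+\rho)\|x^\infty\|^2<1$, then (12) makes $v_2^k$ grow geometrically. This contradicts Lemma A.1. ∎

## C Proofs of Section 4

### Proof of Corollary 4.1

Let $\mathbf e_x,\mathbf e_y,\mathbf e_z$ be the coordinate axes, with gravity parallel to $\mathbf e_z$. Take $\mathbf c_{\rm init}=\dot{\mathbf c}_{\rm init}=\mathbf k_{\rm init}=0$. We represent the variables $x_1=v_1,\ x_2=v_2,\ x_3,\dots,x_n$ of problem (2) by forces, as follows.

- At step $0$, let $\mathbf r_0=-\mathbf e_x$ and $\Omega_0=\mathbb R_+\mathbf e_x$, and write $\mathbf f_0=v_1\mathbf e_x$.
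- At step $1$, let $\Omega_1=\{0\}$.
- At steps $i=2,\dots,n$, let $\mathbf r_i$ lie on the vertical axis and $\Omega_i=\mathbb R_+\mathbf e_z$, and write $\mathbf f_i=x_i\mathbf e_z$.

For $i\ge2$, the horizontal part of $\mathbf c_i$ is $(i-1)(\Delta t)^2v_1\mathbf e_x/m$. With $\beta=(\Delta t)^3/m$, the constraints become

$$\mathbf k'_0=\mathbf k'_1=\mathbf k'_2=0,\qquad\mathbf k'_{i+1}=\beta(i-1)v_1x_i\,\mathbf e_y\quad(2\le i\le n).$$

Let $f(\mathbf f)$ be $\frac12x^TPx$ plus half the squared norm of the remaining force components. Let

$$\phi(\mathbf k')=\frac{\|\mathbf k'-\mathbf k^{\rm ref}\|^2}{2\beta^2},$$

where $\mathbf k^{\rm ref}_3=\beta\lambda\mathbf e_y$ and all other entries of $\mathbf k^{\rm ref}$ are zero. The penalty condition of Chao et al. then reads $\beta^2\rho\ge4$.

Substitute $z=(\mathbf k^{\rm ref}-\mathbf k')/\beta$ and multiply the multiplier by $-\beta$. ADMM for (3) becomes Algorithm 1 with penalty $\beta^2\rho$. Apart from rows that vanish on $X$, the resulting problem is (2) with the extra rows $(i-1)v_1x_i$ for $3\le i\le n$.

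By Lemma B.1, the run from $\delta\bar x_\ell$ has limit zero if $\tau_\ell=\infty$. Otherwise its limit has norm at least $\sqrt{\varepsilon/C}$. Choose a rational $r_0>0$ with $2r_0<\sqrt{\varepsilon/C}$. Given an index $k$ with $\|\mathbf f^k-\mathbf f^\infty\|\le r_0$, one could compute the rational vector $\mathbf f^k$ and test whether $\|\mathbf f^k\|>r_0$. This would decide whether $\tau_\ell<\infty$. ∎
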